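\documentclass[11pt,twoside]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Parabolic Integro--Differential Equations That Are Approximately Controllable by Every Nonzero Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the control system
\[
y'+Ay+\int_0^t B(t-s)y(s)\,ds=Gu ,
\]
where $A$ is self-adjoint and positive definite with compact resolvent, $B(t)$ is bounded from $D(A^{1/2})$ to its dual, and $G$ is bounded. We show that memory can make this system approximately controllable, in arbitrarily short time, for \emph{every} nonzero $G$. For the Coleman--Gurtin equation with kernel $(1+t)^{-p}$, $p>0$, on the cube $(0,1)^d$, with Newton cooling on the faces $x_i=1$ and the other faces insulated, this happens exactly when the $d$ cooling coefficients are positive and distinct. If $d=1$, any nonzero, locally integrable, completely monotone kernel will do. For the Dirichlet problem on a smooth bounded domain, it happens for a dense $G_\delta$ set of smooth second-order convolution kernels. If $d\ge2$, it also happens for $B(t)=(1+t)^{-p}V(x)$ with a generic smooth $V\ge0$ supported in a prescribed ball.

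The main tool is a formula for the closure of the reachable set. It holds for a class of kernels containing $(1+t)^{-p}B_1$, and it shows that for these kernels approximate controllability is inherited from the equation without memory. For the kernels $t^{\gamma-1}e^{-\rho t}B_1$ with $0<\gamma\le1$ and $\rho\ge0$, inheritance holds for all $A$, $B_1$ and $G$ if and only if $\gamma$ is irrational. In particular, the inheritance theorem stated by Kumar, Pani and Joshi fails for exponential kernels.
\end{abstract}

\section{Introduction}

The subject of this paper is the controlled equation
\begin{equation}\label{eq}
y'(t)+Ay(t)+\int_0^tB(t-s)y(s)\,ds=Gu(t),\quad 0<t<T,\qquad y(0)=y_0\in X .
\end{equation}
Here $X$ is a real Hilbert space and $A$ is self-adjoint and positive definite, with compact resolvent. We give $H=D(A^{1/2})$ the norm $\|A^{1/2}v\|$ and identify $H\subset X\subset H'$. The kernel $B$ belongs to $L^1(0,T;\mathcal L(H,H'))$, and $G$ is a bounded operator from a Hilbert space $U$ to $X$.

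In the standard example $X=L^2(\Omega)$ and $H=H_0^1(\Omega)$, where $\Omega\subset\R^d$ is a bounded connected open set with smooth boundary. The operator $A$ is the Dirichlet realization of
\begin{equation}\label{A0}
A_0=-\sum_{i,j}\partial_j\big(c_{ij}(x)\partial_i\big)+c_0(x),
\end{equation}
with coefficients smooth on $\overline\Omega$, $(c_{ij})$ symmetric and positive definite, and $c_0\ge0$. The kernel is
\begin{equation}\label{B0}
B(t)=-\sum_{i,j}\partial_j\big(b_{ij}(t,x)\partial_i\big)+\sum_jb_j(t,x)\partial_j+b_0(t,x).
\end{equation}
The Coleman--Gurtin law of heat conduction corresponds to $A=-\Delta$ and $B(t)=-a(t)\Delta$.

Barbu and Iannelli \cite{BI} proved approximate controllability of the Coleman--Gurtin equation for a class of completely monotone kernels $a$. Halanay and Pandolfi \cite{HP} extended this to all $C^1$ kernels by a reduction to the heat equation, and Pandolfi \cite{Pa} treated kernels of fractional type. In these works the memory is diagonal in the eigenbasis of $A$. Memory generally destroys null controllability: see Guerrero and Imanuvilov \cite{GI} and, for kernels depending on $x$, Souza and Vanlaere \cite{SV}. Chaves-Silva, Zhang and Zuazua \cite{CZZ} recovered it for certain kernels by moving the control, and gave rank conditions in finite dimension.

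Our starting point is the paper of Kumar, Pani and Joshi \cite{KPJ}. They allow an arbitrary bounded $G$ and a smooth kernel $B(t,s)$ that need not commute with $A$. Their Theorem 2.1 states that approximate controllability always passes from the equation with $B=0$ to the equation with memory. We shall see that this needs a hypothesis on the kernel, and that for many kernels much more is true.

To formulate the problem, we recall how (\ref{eq}) is solved. With the weight $e^{-\sigma t}$, the solution operator of $\partial_t+A$ has norm at most $1$ from $L^2(H')$ to $L^2(H)$. Convolution with $B$ has norm at most $\int e^{-\sigma t}\|B(t)\|\,dt$ in the opposite direction, and this is less than $1$ for large $\sigma$. Hence (\ref{eq}) has a unique solution in $L^2(0,T;H)\cap H^1(0,T;H')$, with bounds locally uniform in $B$. If $S(t)y_0$ is the solution for $u=0$, then
\[
y(T)=S(T)y_0+\mathcal Eu,\qquad \mathcal Eu=\int_0^TS(T-s)Gu(s)\,ds .
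\]
The range $\mathcal R_T$ of $\mathcal E:L^2(0,T;U)\to X$ is the reachable set. For a target $\hat y$ and $\delta>0$, the set of admissible controls is $U_\delta=\{u:\|y(T)-\hat y\|\le\delta\}$.

\begin{definition}
The system (\ref{eq}) is approximately controllable in time $T$ if $U_\delta\ne\emptyset$ for all $y_0$, $\hat y$ and $\delta$. It is universally controllable in time $T$ if this holds for every $U$ and every $G\neq0$.
\end{definition}

A vector $\phi$ is orthogonal to $\mathcal R_T$ exactly when $(S(t)g,\phi)=0$ on $(0,T)$ for all $g\in\operatorname{Ran}G$. Universal controllability therefore means that
\begin{equation}\label{univ}
(S(t)g,\phi)=0\ \text{ for }0<t<T\quad\Longrightarrow\quad g=0\ \text{ or }\ \phi=0 .
\end{equation}
Then one scalar input $g(x)u(t)$ with any nonzero profile controls the body. Equally, the record of any one nonzero weighted average of the temperature determines the initial state.

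Without memory, or with diagonal memory, (\ref{univ}) is false as soon as $\dim X>1$: take for $g$ and $\phi$ two different vectors of the eigenbasis. The equation without memory also needs at least as many scalar inputs as the largest multiplicity of an eigenvalue of $A$ \cite{Tr}. For the Laplacian on a ball in $\R^3$, no finite number is enough.

\medskip
\noindent{\bf Main Problem.} Decide
\begin{itemize}
\item[(i)] for which kernels approximate controllability is inherited from the equation with $B=0$, whatever $G$ is;
\item[(ii)] whether memory can make (\ref{eq}) universally controllable, so that no hypothesis on the equation with $B=0$ is needed.
\end{itemize}

For (i) we introduce a class of \emph{branching} kernels $B(t)=\sum_ja_j(t)B_j$. It contains $(1+t)^{-p}B_1$ for all $p>0$, and $t^{\gamma-1}e^{-\rho_0t}B_1$ for $\rho_0\ge0$ and irrational $\gamma\in(0,1)$. For these kernels, $\overline{\mathcal R_T}$ is the closed span of the reachable sets of \emph{all} the systems without memory $y'+(A+\sum_j\mu_jB_j)y=Gu$ with $\mu$ small (Theorem \ref{Treach}). Inheritance follows by taking $\mu=0$. For every rational $\gamma\in(0,1]$ it fails for some finite-dimensional system (Theorem \ref{Tcounter}).

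Our main results answer (ii) affirmatively. We prove universal controllability in arbitrarily short time:
\begin{itemize}
\item for any operator (\ref{A0}) and a dense $G_\delta$ set of smooth kernels (\ref{B0}) (Theorem \ref{Tgen});
\item for $d\ge2$, any scalar branching kernel $a$ and a generic smooth $V\ge0$ supported in a prescribed ball, both for the localized memory $a(t)V$ and for the homogeneous memory $a(t)A_0$ with absorption $V$ (Theorem \ref{Tloc});
\item for the Coleman--Gurtin equation with a branching kernel on $(0,1)^d$, cooled on the faces $x_i=1$ and insulated elsewhere, if and only if the cooling coefficients are positive and distinct (Theorem \ref{Tcube});
\item for the same problem with $d=1$ and any nonzero, locally integrable, completely monotone kernel (Theorem \ref{Trod}).
\end{itemize}
We know of no earlier time-invariant parabolic equation, with or without memory, that has been shown to satisfy (\ref{univ}). We treat only convolution kernels, and we do not estimate the cost of the controls.

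The proof of Theorem \ref{Treach} continues a Laplace transform across its cut. Janno and Kian \cite{JK} used the branching of Laplace transforms in a related way, for inverse source problems in fractional diffusion. For Theorems \ref{Tloc} and \ref{Tcube} we then show that all the eigenvalues of a pencil $A+\mu B_1$ are analytic continuations of the lowest one. This phenomenon was discovered by Bender and Wu \cite{BW} for the quartic oscillator, within each parity class, and proved in that case by Eremenko and Gabrielov \cite{EG}. Theorem \ref{Tspec} establishes it for generic localized potentials in every dimension $d\geq2$. Robin eigenvalues as functions of a complex parameter were studied by B\"ogli, Kennedy and Lang \cite{BKL}.

Section 2 determines the closure of the reachable set. Section 3 contains the results on general domains. Section 4 treats the cube and the rod, and Section 5 gives the counterexamples.

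\section{Existence of admissible controls and reduction to systems without memory}

We complexify all spaces and extend $(\cdot,\cdot)$ bilinearly. In this section $B(t)=\sum_{j=1}^Na_j(t)B_j$ with $B_j\in\mathcal L(H,H')$. The $a_j$ are completely monotone and locally integrable, that is,
\[
a_j(t)=\int_{[0,\infty)}e^{-\rho t}\,d\nu_j(\rho),\qquad \nu_j\ge0,\qquad\int\frac{d\nu_j(\rho)}{1+\rho}<\infty .
\]
Their Laplace transforms $\hat a_j(\lambda)=\int(\lambda+\rho)^{-1}d\nu_j(\rho)$ are holomorphic in $\C\setminus(-\infty,0]$. We call the kernel \emph{branching} if one of the following assumptions holds.
\begin{description}
\item[(K1)] There are $R,\eta>0$ and rationally independent $\tau_1,\dots,\tau_N>0$ with the following property. On $(R,\infty)$, each $\nu_j$ has a density $m_j$ that extends holomorphically to $\{|\rho|>R,\ |\arg\rho|<\eta\}$, and uniformly in this set
\[
\log|m_j(\rho)|=-\tau_j\Re\rho+o(|\rho|)\qquad(|\rho|\to\infty).
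\]
\item[(K2)] $N=1$ and $a_1(t)=c\,t^{\gamma-1}e^{-\rho_0t}$, with $c>0$, $\rho_0\ge0$ and $\gamma\in(0,1)$ irrational.
\end{description}
The function $(\tau+t)^{-p}$ has density $\rho^{p-1}e^{-\tau\rho}/\Gamma(p)$. So (K1) holds for $a_j=(\tau_j+t)^{-p_j}$ with any $p_j>0$ and rationally independent $\tau_j>0$. For $N=1$, (K1) contains no arithmetic condition.

Write $\mu\cdot B=\sum_j\mu_jB_j$ and $\mathcal M=\{\mu\in\R^N:\sum_j|\mu_j|\,\|B_j\|<1\}$. For $g,\phi\in X$ set
\[
F(\lambda,\mu)=\big((\lambda+A+\mu\cdot B)^{-1}g,\phi\big).
\]
By a Neumann series, $F$ is real analytic on $(0,\infty)\times\mathcal M$.

Let $\pi/2<\theta<\pi$ and $\Sigma_\theta=\{\lambda\neq0:|\arg\lambda|<\theta\}$. For $\lambda\in\Sigma_\theta$ and $s\ge0$ we have $|\lambda+s|\ge\sin\theta\,\max(|\lambda|,s)$. Thus $(\lambda+A)^{-1}$ is $O(1)$ from $H'$ to $H$. It is $O(|\lambda|^{-1/2})$ from $X$ to $H$ and from $H'$ to $X$, and $O(|\lambda|^{-1})$ on $X$. The Neumann series then gives $r_\theta>0$ such that
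\begin{equation}\label{sector}
\|(\lambda+A+\mu\cdot B)^{-1}\|_{H'\to H}+|\lambda|\,\|(\lambda+A+\mu\cdot B)^{-1}\|_{X\to X}\le C_\theta
\end{equation}
for $\lambda\in\Sigma_\theta$ and $\mu\in\C^N$ with $|\mu|\le r_\theta$.

\begin{lemma}\label{Llap}
Let $T>0$. Then $(S(t)g,\phi)=0$ on $(0,T)$ if and only if $F(\lambda,\hat a(\lambda))=0$ for all large real $\lambda$.
\end{lemma}
\pf The weighted estimate of Section 1 holds on $(0,\infty)$. So $S(\cdot)g$ has the Laplace transform $(\lambda+A+\hat a(\lambda)\cdot B)^{-1}g$ for large $\Re\lambda$. By dominated convergence, $\hat a(\lambda)\to0$ as $\lambda\to\infty$ in $\Sigma_\theta$. By (\ref{sector}), the transform is holomorphic and $O(|\lambda|^{-1})$ in a translate of $\Sigma_\theta$. Inverting it along the boundary of a smaller sector shows that $S(t)g$ is analytic for $t>0$. Hence $(S(t)g,\phi)$ vanishes on $(0,T)$ if and only if it vanishes on $(0,\infty)$, that is, if and only if its transform vanishes. \epf

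The next lemma makes $\mu$ independent of $\lambda$.

\begin{lemma}\label{Lfree}
Let the kernel be branching. If $F(\lambda,\hat a(\lambda))=0$ for all large real $\lambda$, then $F=0$ on $(0,\infty)\times\mathcal M$.
\end{lemma}
\pf Let $\alpha(\lambda)$ be an analytic continuation of $\hat a$ from large positive $\lambda$ to a connected domain, possibly many-sheeted, on which $\sum_j|\alpha_j|\,\|B_j\|<1$. Then $A+\alpha(\lambda)\cdot B:H\to H'$ is invertible, and the embedding $H\to H'$ is compact. By the analytic Fredholm theorem, $(\lambda+A+\alpha(\lambda)\cdot B)^{-1}$ is meromorphic on that domain. Therefore
\begin{equation}\label{cont}
F(\lambda,\alpha(\lambda))=0\quad\text{wherever this inverse exists.}
\end{equation}

\emph{Case (K2).} We continue $\hat a=c\,\Gamma(\gamma)(\lambda+\rho_0)^{-\gamma}$ to the universal cover of the exterior of a large disc. For large real $\lambda$, (\ref{cont}) gives $F(\lambda,e^{2\pi in\gamma}\hat a(\lambda))=0$ for all $n\in\mathbb Z$. These points are dense in a circle inside the disc where $F(\lambda,\cdot)$ is holomorphic. So $F(\lambda,\cdot)\equiv0$ for large $\lambda$, and analyticity gives the claim.

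\emph{Case (K1).} We may assume $\eta<\pi/2$. Let $\Gamma$ be the ray $2R+e^{i\eta/2}[0,\infty)$, and put
\[
\alpha_j(\lambda)=\int_{[0,2R]}\frac{d\nu_j(\rho)}{\lambda+\rho}+\int_\Gamma\frac{m_j(\rho)}{\lambda+\rho}\,d\rho .
\]
By Cauchy's theorem, $\alpha_j=\hat a_j$ in the upper half-plane. For large $|\lambda|$ with $0\le\arg\lambda\le\pi+\eta/4$, the function $\alpha_j$ is holomorphic and $O(|\lambda|^{-1})$. Let $\ell$ be the ray $\arg(-\lambda)=\eta/4$. For large $\lambda\in\ell$, the point $-\lambda$ lies between the real axis and $\Gamma$, so that
\[
\alpha_j(\lambda)=\hat a_j(\lambda)+\zeta_j(\lambda),\qquad\zeta_j(\lambda)=-2\pi i\,m_j(-\lambda).
\]

Take $\theta=\pi-\eta/8$, so that $\ell\subset\Sigma_\theta$. For $\lambda\in\Sigma_\theta$ with $|\lambda|\geq R_1$ large, and for small $\zeta\in\C^N$, expand
\[
F(\lambda,\hat a(\lambda)+\zeta)=\sum_{k\in\mathbb N_0^N}F_k(\lambda)\zeta^k .
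\]
The $F_k$ are holomorphic, and $|F_k|\le C^{1+|k|}$ by (\ref{sector}) and Cauchy's inequalities. By (\ref{cont}), the series vanishes at $\zeta=\zeta(\lambda)$ for large $\lambda\in\ell$.

Suppose that some $F_k\not\equiv0$. Among such $k$, let $k^0$ minimize $k\cdot\tau$. The numbers $k\cdot\tau$ are distinct and grow linearly with $|k|$. Hence there is $\epsilon>0$ such that $(k-k^0)\cdot\tau\ge\epsilon(1+|k|)$ for every other $k$ with $F_k\not\equiv0$. On $\ell$, with $s=\Re(-\lambda)$, we have $|\zeta_j(\lambda)|=e^{-(\tau_j+o(1))s}$. Dividing the series by $\zeta(\lambda)^{k^0}$ gives, for large $s$,
\[
|F_{k^0}(\lambda)|\le\sum_kC^{1+|k|}e^{-\epsilon s(1+|k|)/2}\le C'e^{-\epsilon s/2}.
\]

The region $\{|\lambda|>R_1,\ -\pi+\eta/4<\arg\lambda<\eta/4\}$ has a tail of $\ell$ in its boundary. A rotation followed by $\lambda\mapsto\lambda+R_1^2/\lambda$ maps it onto the upper half-plane. There $F_{k^0}$ becomes a bounded holomorphic function $f$, continuous up to $\R$, that decays exponentially along a half-line of $\R$. Thus $\int\log|f(x)|\,(1+x^2)^{-1}dx=-\infty$, which forces $f\equiv0$ \cite[Ch.~II]{Ga}. This contradiction shows that all the $F_k$ vanish. So $F$ vanishes on an open subset of $(0,\infty)\times\mathcal M$, and therefore on all of it. \epf

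For $\mu\in\mathcal M$, the operator $A+\mu\cdot B$ comes from a coercive form. It thus defines a bounded analytic semigroup $e^{-t(A+\mu\cdot B)}$ on $X$.

\begin{theorem}\label{Treach}
Let the kernel be branching. Then, for every $T>0$ and every $G$,
\[
\overline{\mathcal R_T}=\overline{\operatorname{span}}\,\big\{e^{-t(A+\mu\cdot B)}g:\ t>0,\ \mu\in\mathcal M,\ g\in\operatorname{Ran}G\big\}.
\]
In particular, if $y'+Ay=Gu$ is approximately controllable, then (\ref{eq}) is approximately controllable in every time.
\end{theorem}
\pf By Lemmas \ref{Llap} and \ref{Lfree}, $\phi\perp\mathcal R_T$ if and only if $F=0$ on $(0,\infty)\times\mathcal M$ for all $g\in\operatorname{Ran}G$. The function $F(\cdot,\mu)$ is the Laplace transform of $(e^{-t(A+\mu\cdot B)}g,\phi)$. So the two sides have the same orthogonal complement. The last assertion uses only $\mu=0$. \epf

\begin{remark}\rm
The $B_j$ need not be symmetric or commute with $A$. They may be second-order operators in divergence form with bounded measurable coefficients.
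\end{remark}

\begin{remark}\rm
Once $\mathcal R_T$ is dense, the optimal control problem of \cite{KPJ} is solvable. Indeed $U_\delta$ is then nonempty, closed and convex, so it has a unique element of least norm.
\end{remark}

Most of our proofs of (\ref{univ}) start from the following consequence.

\begin{lemma}\label{Lground}
Let the kernel be branching. Assume that $B_1,\dots,B_M$ are symmetric for some $M\le N$, and that the lowest eigenvalue of $A$ is simple. For small $\mu\in\R^M$, let $e_\mu$ be the normalized ground state of $A+\sum_{j\le M}\mu_jB_j$, chosen analytically in $\mu$. If $(S(t)g,\phi)=0$ on $(0,T)$, then one of the vectors $g,\phi$ is orthogonal to all the $e_\mu$.
\end{lemma}
\pf By Lemmas \ref{Llap} and \ref{Lfree}, the meromorphic function $F(\cdot,(\mu,0))$ vanishes identically. Its residue at the negative of the lowest eigenvalue is $(g,e_\mu)(\phi,e_\mu)$. Both factors are analytic in $\mu$ on a ball, so one of them vanishes identically. \epf

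\section{Genericity theorems}

In this section $\Omega$ and $A_0$ are as in (\ref{A0}), with Dirichlet conditions. Fix $T_0>0$. Let $\mathcal K$ be the Fr\'echet space of kernels (\ref{B0}), identified with their real coefficients in $C^\infty([0,T_0]\times\overline\Omega)$.

\begin{theorem}\label{Tgen}
Let $d\ge1$ and $A=A_0$. The kernels for which (\ref{eq}) is universally controllable in every time $T\in(0,T_0]$ form a dense $G_\delta$ subset of $\mathcal K$.
\end{theorem}
\pf Let $P_n$ be the projection onto the first $n$ eigenfunctions of $A$. The sets $\mathcal C_n=\{v:\|v\|\le1,\ \|P_nv\|\ge1/n\}$ are weakly compact, and they increase to the punctured unit ball. Let $Z_n$ be the set of kernels such that $(S(t)g,\phi)=0$ on $(0,T_0/n)$ for some $g,\phi\in\mathcal C_n$. By (\ref{univ}), the set in the theorem is the complement of $\bigcup_nZ_n$. By Baire's theorem, it is enough to show that each $Z_n$ is closed and has empty interior.

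Let $B^i\in Z_n$ converge to $B$, with associated vectors $g_i,\phi_i$. We may assume $g_i\rightharpoonup g$ and $\phi_i\rightharpoonup\phi$, with $g,\phi\in\mathcal C_n$. The free solutions with kernels $B^i$ and data $g_i$ are bounded in $L^2(H)\cap H^1(H')$, and they converge weakly to $S(\cdot)g$. By the Aubin--Lions lemma they converge strongly in $L^2(X)$. Hence $(S(t)g,\phi)=0$ on $(0,T_0/n)$, and $Z_n$ is closed.

Let $e>0$ be the normalized ground state of $A$, let $E_1$ be its eigenvalue, and let $\Pi$ be the projection onto $e^\perp$. Choose $V_1,V_2,\ldots\in C_c^\infty(\Omega)$ with dense span in $L^2$, and put $v_j=(A-E_1)^{-1}\Pi(V_je)\in e^\perp$. Since $e$ is bounded and positive, the $V_je$ have dense span. Hence so do $e,v_1,v_2,\dots$. By weak compactness, there is $M$ such that no element of $\mathcal C_n$ is orthogonal to all of $e,v_1,\dots,v_M$.

Take a rationally independent sequence $\tau_j\in(1,2)$. The functions $(\tau_j+t)^{-1}$ with $j>M$ span a dense subspace of $C^\infty[0,T_0]$. Indeed, suppose that a distribution supported in $[0,T_0]$ annihilates them. The zeros of its Cauchy transform accumulate in $[-2,-1]$, so the transform vanishes. Then all its moments vanish, and it is zero. It follows that the kernels
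\[
B(t)=\sum_{j\le M}\frac{\epsilon V_j}{\tau_j+t}+\sum_{M<j\le N}\frac{B_j}{\tau_j+t},
\]
with $\epsilon>0$, $N>M$ and time-independent operators $B_j$ of the form (\ref{B0}), are dense in $\mathcal K$. They satisfy (K1).

If one of them belonged to $Z_n$, Lemma \ref{Lground} would give an element of $\mathcal C_n$ orthogonal to all the $e_\mu$. But $e_0=e$ and $\partial_{\mu_j}e_\mu|_{\mu=0}=-\epsilon v_j$, so this contradicts the choice of $M$. \epf

We now fix the time dependence of the kernel, and allow only one coefficient to vary, on a small set. Let $d\ge2$, and let $D$ be an open ball with $\overline D\subset\Omega$. The set
\[
\mathcal V=\{V\in C^\infty(\R^d):V\ge0,\ \operatorname{supp}V\subset\overline D\}
\]
is a complete metric space in the $C^\infty$ topology.

Below, $L$ is the Dirichlet realization of (\ref{A0}) on a smooth connected open set $\mathcal O\subset\Omega$. We write $E_k(\cdot)$ for the $k$th eigenvalue of a self-adjoint operator. ``Simple'' always means algebraically simple. A \emph{regular path} for $(L,W)$ is a continuous path $(h(t),E(t))\in\C^2$, $0\le t\le1$, such that $E(t)$ is a simple eigenvalue of $L+h(t)W$. Along such a path, the eigenvalue and its Riesz projection continue analytically in $h$.

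We use the following standard stability property \cite[Ch.~IV, \S3]{Ka}, applied to resolvents.
\begin{description}
\item[(S)] Suppose that a norm continuous path of compact operators has a continuous path of simple nonzero eigenvalues. Then every uniformly close norm continuous path of compact operators has a uniformly close continuous path of simple eigenvalues, and no other eigenvalues nearby.
\end{description}

The first lemma is a form of the von Neumann--Wigner rule of avoided crossings; compare Teytel \cite{Te}.

\begin{lemma}\label{Lcross}
Let $W\in C^\infty(\overline{\mathcal O})$ be real, let $I$ be a compact interval, let $\omega\subset\mathcal O$ be open and nonempty, and let $n\ge1$. Some finite-dimensional space $\mathcal P\subset C_c^\infty(\omega)$ contains arbitrarily small $p$ such that the first $n$ eigenvalues of $L+s(W+p)$ are simple for all $s\in I\setminus\{0\}$.
\end{lemma}
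\pf Fix $E_*>\max_{s\in I}E_n(L+sW)$. Let $u,v$ be real orthonormal eigenfunctions of $L+sW$ with the same eigenvalue. Then $u^2-v^2$ and $uv$ are linearly independent on $\omega$. To see this, note that a nontrivial combination of them is a product of two nontrivial real combinations of $u$ and $v$. By unique continuation, neither factor vanishes on an open set.

The pairs $(u,v)$ with $s\in I$ and eigenvalue at most $E_*$ form a compact subset of $L^2\times L^2$. So there is a finite-dimensional $\mathcal P\subset C_c^\infty(\omega)$ such that
\begin{equation}\label{onto}
\mathcal P\ni\dot p\longmapsto\Big(\int\dot p\,(u^2-v^2),\ \int\dot p\,uv\Big)\in\R^2
\end{equation}
is onto for all these pairs. By compactness again, this remains true for the corresponding pairs of $L+s(W+p)$ when $p$ lies in a neighbourhood $\mathcal N$ of $0$ in $\mathcal P$.

For $m\ge2$, let $Y_m$ be the set of $(s,p,E)\in(I\setminus\{0\})\times\mathcal N\times(-\infty,E_*]$ such that $E$ is an eigenvalue of $L+s(W+p)$ of multiplicity exactly $m$. Fix a point of $Y_m$, with orthonormal eigenfunctions $u_1,\dots,u_m$. Near it, the eigenvalues close to $E$ are those of a smooth real symmetric $m\times m$ matrix $M(s,p)$. The derivative of $M$ at that point in the direction $\dot p$ is $(s\int\dot p\,u_iu_j)_{ij}$.

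Nearby points of $Y_m$ satisfy $M_{11}-M_{22}=M_{12}=0$. By (\ref{onto}), these equations define a submanifold of codimension two in the variables $(s,p)$. Its projection to $\mathcal P$ has measure zero. Countably many such neighbourhoods cover $\bigcup_mY_m$, so almost every small $p$ has the required property. \epf

Next we connect finitely many eigenvalues by means of a very narrow bump, which acts almost as a perturbation of rank one.

\begin{lemma}\label{Lbump}
Let $d\ge2$, let $\omega\Subset\mathcal O$ be a ball, and let $n\ge1$. There is $0\le W\in C_c^\infty(\omega)$ such that the points $(1,E_k(L+W))$, $1\le k\le n$, are joined to one another by regular paths on which $h\notin(-\infty,0]$.
\end{lemma}
\pf Increasing $n$, we may assume $E_n(L)<E_{n+1}(L)$. Take a nonzero $W_1\ge0$ in $C_c^\infty(\omega)$, so small that $L_1=L-W_1$ is positive definite. Apply Lemma \ref{Lcross} with $I=\{-1\}$ and a perturbation supported in $\{W_1>0\}$. We may then assume that the first $n$ eigenvalues of $L_1$ are simple. Choose real numbers
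\[
\xi_1<E_1(L_1)<\xi_2<E_2(L_1)<\dots<\xi_n<E_n(L_1).
\]

\emph{Step 1: a uniform gap.} Let $x_0\in\omega$, and let $D_r$ be the ball of radius $r$ about $x_0$. Fix a nonzero smooth $w$ supported in the unit ball with $0\le w\le1$, and put $w_r(x)=w((x-x_0)/r)$. In this step the constants do not depend on small $r$.

Let $\sigma_1\le\sigma_2$ be the first two eigenvalues of $L_1u=\sigma w_ru$. The test function $w_r$ gives $\sigma_1\le Cr^{-2}$. The first eigenfunction $u$ can be taken positive. After rescaling, Harnack's inequality gives $\sup_{D_r}u\le C\inf_{D_r}u$. For $v=uf\in C_c^\infty(\mathcal O)$, integration by parts gives
\[
(L_1v,v)-\sigma_1\int w_rv^2=\int u^2\sum c_{ij}\,\partial_if\,\partial_jf\ \ge\ c\int_{D_r}u^2|\nabla f|^2 .
\]
The inequality between the outer terms extends by density to $v\in H_0^1(\mathcal O)$. Take for $v$ the second eigenfunction, so that $\int w_ru^2f=0$. Let $\bar f$ be the mean of $f$ on $D_r$. The inequalities of Poincar\'e and Harnack give
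\[
(\sigma_2-\sigma_1)\int w_ru^2f^2\ge cr^{-2}\int w_ru^2(f-\bar f)^2\ge cr^{-2}\int w_ru^2f^2 .
\]
Thus $\sigma_2\ge(1+c)\sigma_1$. Put $Q=(\sigma_1w_r)^{1/2}$. The self-adjoint operator $K_0=QL_1^{-1}Q$ then has the simple eigenvalue $1$, and the rest of its spectrum lies in $[0,(1+c)^{-1}]$.

\emph{Step 2: a curve through the first $n$ levels.} Let $\mathcal D\subset\C$ be a large disc centred at $0$ with small closed discs about the eigenvalues of $L_1$ removed. We choose it so that it contains the $\xi_k$ and its closure misses the spectrum of $L_1$. Choose $b\in(0,1)$ such that $L+hW_1-E$ is invertible for $|h+1|\le b$ and $E\in\overline{\mathcal D}$. For these $(h,E)$ consider the Birman--Schwinger operator
\[
K(h,E)=Q(L+hW_1-E)^{-1}Q=K_0+J^*C(h,E)J,
\]
where
\[
J=L_1^{-1/2}Q,\qquad C(h,E)=\Big(I+L_1^{-1/2}\big((h+1)W_1-E\big)L_1^{-1/2}\Big)^{-1}-I .
\]
The operator $C(h,E)$ is compact, norm continuous and independent of $r$.

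We have $\|J\|=1$. If $L_1^{-1/2}f$ vanishes near $x_0$, then $J^*f=0$ for small $r$. Such $f$ are dense in $L^2(\mathcal O)$, because a point has zero capacity when $d\ge2$. So $J^*\to0$ strongly as $r\to0$. It follows that $\|K(h,E)-K_0\|\to0$ uniformly in $(h,E)$.

By Step 1, for small $r$ the operator $K(h,E)$ has a simple holomorphic eigenvalue $\Lambda(h,E)$, uniformly close to $1$. For real $(h,E)$ it is the largest eigenvalue. Fix $r$ small. By Rouch\'e's theorem, the equation $1+h\Lambda(h,E)=0$ has exactly one root $h(E)$ in $|h+1|<b$. This root is holomorphic in $E\in\mathcal D$ and real for real $E$.

Put $W=W_1+Q^2$. For $t\ne0$, the kernel of $L+hW_1+tQ^2-E$ is isomorphic to that of $I+tK(h,E)$. Hence $E$ is an eigenvalue of $L+h(E)W$.

Now let $h=h(\xi_k)<0$. The operator $L+hW_1$, like $L_1$, has exactly $k-1$ eigenvalues below $\xi_k$. Since $\Lambda(h,\xi_k)=-1/h$ is the largest eigenvalue of $K(h,\xi_k)$, the number $\xi_k$ is not an eigenvalue of $L+hW_1+tQ^2$ for $h<t\le0$. The eigenvalues of this operator are nondecreasing in $t$. Therefore
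\begin{equation}\label{level}
\xi_k=E_k\big(L+h(\xi_k)W\big),\quad\text{and this eigenvalue is simple.}
\end{equation}

These conclusions persist if we keep $Q$ fixed and replace $W_1$ by $W_1+p$ with $p$ small, because $K(h,E)$ stays close to $K_0$. We apply Lemma \ref{Lcross} with $p$ supported in $\{W_1>0\}$. We may thus also assume that the first $n$ eigenvalues of $L+sW$ are simple for $s\in[-2,1]\setminus\{0\}$.

\emph{Step 3: the paths.} Consider the set of $E\in\mathcal D$ that are multiple eigenvalues of $L+h(E)W$. Locally it is the zero set of the holomorphic function $\partial_z\chi(z,h(E))|_{z=E}$, where $\chi(\cdot,h)$ is the characteristic polynomial of $L+hW$ on the range of the relevant Riesz projection. By (\ref{level}) it is not all of $\mathcal D$, so it is discrete.

We can therefore join any two of the $\xi_k$ by a path in $\mathcal D$ that avoids this set and, apart from its ends, lies in the upper half-plane. On this path $\Im h(E)>0$, since an eigenfunction $u$ satisfies $\Im E\,\|u\|^2=\Im h\int W|u|^2$. So the points $(h(\xi_k),\xi_k)$ are joined by regular paths with $\Im h\ge0$.

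From $(h(\xi_k),\xi_k)$ we follow the eigenvalue along the real axis to $h=1$, passing above $h=0$ on a small half-circle. By Rellich's theorem \cite[Ch.~VII]{Ka}, the eigenvalues issuing from $E_1(L),\dots,E_n(L)$ are $n$ holomorphic functions near $h=0$. No two of them are identical, by the end of Step 2. They are therefore simple on a punctured disc, and the half-circle only permutes them.

Thus the points $(1,E_k(L+W))$, $k\le n$, are all joined by regular paths with $\Im h\ge0$. Finally, replace $h(t)$ by $h(t)+i\epsilon t(1-t)$ with $\epsilon>0$ small, and use (S). \epf

\begin{theorem}\label{Tspec}
Let $d\ge2$. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal V$ such that the following hold for $V\in\mathcal G$.
\begin{description}
\item[(i)] All eigenvalues of $A_0+V$ are simple, and each is obtained from $E_1(A_0+hV)$ by analytic continuation in $h$.
\item[(ii)] The ground states of $A_0+hV$, for $h$ in any nonempty open real interval, span a dense subspace of $L^2(\Omega)$.
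\end{description}
\end{theorem}
\pf Let $\mathcal G_n$ be the set of $V\in\mathcal V$ such that the points $(1,E_k(A_0+V))$, $k\le n$, are joined by regular paths for $(A_0,V)$. It is open by (S). We prove that it is dense.

The functions $V_0\in\mathcal V$ for which $D'=\{V_0>0\}$ is a smaller ball concentric with $D$ are dense in $\mathcal V$. One obtains them by a slight dilation followed by the addition of a small bump. Fix such a $V_0$. The set $\mathcal O=\Omega\setminus\overline{D'}$ is connected because $d\ge2$. Take $W$ from Lemma \ref{Lbump}, with $\omega\Subset D\setminus\overline{D'}$, and put
\[
V_\epsilon=V_0+\epsilon W\in\mathcal V,\qquad T_\epsilon(s)=A_0+\frac s\epsilon V_\epsilon=A_0+\frac s\epsilon V_0+sW .
\]
We claim that, as $\epsilon\to0$,
\begin{equation}\label{limit}
T_\epsilon(s)^{-1}\longrightarrow(L+sW)^{-1}\oplus0\quad\text{in norm on }L^2(\mathcal O)\oplus L^2(D'),
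\end{equation}
uniformly for $s$ in a compact subset of $\C\setminus(-\infty,0]$.

On such a set, $|x+sy|\ge c(x+y)$ for all $x,y\ge0$. Hence
\[
|(T_\epsilon(s)u,\bar u)|\ge c\Big(\|u\|_{H_0^1}^2+\epsilon^{-1}\int V_0|u|^2\Big).
\]
A similar bound holds for $L+sW$, so both inverses exist. Let $\epsilon_j\to0$, $s_j\to s$ and $f_j\rightharpoonup f$ in $L^2(\Omega)$. The functions $u_j=T_{\epsilon_j}(s_j)^{-1}f_j$ are bounded in $H_0^1(\Omega)$, and $\int V_0|u_j|^2\to0$. Any weak limit point vanishes on $D'$, so it belongs to $H_0^1(\mathcal O)$. It solves $(L+sW)u=f$ in $\mathcal O$. Thus $u_j\to((L+sW)^{-1}\oplus0)f$ strongly in $L^2$. The limit operator is compact and norm continuous in $s$, and (\ref{limit}) follows.

By (\ref{limit}) and (S), for small $\epsilon$ the paths of Lemma \ref{Lbump} give regular paths for $(A_0,V_\epsilon)$, with $h=s/\epsilon$. At $s=1$ the operators in (\ref{limit}) are self-adjoint and nonnegative, so their ordered eigenvalues converge. The new paths therefore join the points $(1/\epsilon,E_k(A_0+V_\epsilon/\epsilon))$, $k\le n$.

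Fix $\epsilon<1$ this small. By (S), these points remain joined when $V_\epsilon$ is replaced by $V=V_\epsilon+p$ with $p$ small. By Lemma \ref{Lcross}, we can choose $p\in C_c^\infty(D')$ such that $V\in\mathcal V$ and the first $n$ eigenvalues of $A_0+hV$ are simple for $1\le h\le1/\epsilon$. Following them back to $h=1$ shows that $V\in\mathcal G_n$. Since $V$ is arbitrarily close to $V_0$, the set $\mathcal G_n$ is dense.

Put $\mathcal G=\bigcap_n\mathcal G_n$. Then (i) holds. For (ii), let $\psi$ be orthogonal to the ground states on an interval. The lowest eigenvalue is simple for all real $h$, so by analyticity its Riesz projection annihilates $\psi$ for all real $h$. This identity continues along regular paths. Hence $\psi$ is orthogonal to every eigenfunction of $A_0+V$, and $\psi=0$. \epf

We write $*$ for convolution in time.

\begin{theorem}\label{Tloc}
Let $d\ge2$ and $V\in\mathcal G$, and let $a$ be any branching kernel with $N=1$. Then both systems
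\[
y'+A_0y+a*Vy=Gu\qquad\text{and}\qquad y'+A_0y+Vy+a*A_0y=Gu
\]
are universally controllable in every time $T>0$.
\end{theorem}
\pf The operators $A+\mu B_1$ are $A_0+\mu V$ and $(1+\mu)\big(A_0+(1+\mu)^{-1}V\big)$, respectively. In both cases their ground states, for small $\mu$, are those of $A_0+hV$ with $h$ in an open interval. Lemma \ref{Lground} and Theorem \ref{Tspec}(ii) give (\ref{univ}). \epf

\begin{remark}\rm
Take $A_0=-\Delta$ on a ball in $\R^3$. Without memory, no finite number of scalar inputs controls the equation. After adding a memory term $(1+t)^{-1}V(x)$, with $V\in\mathcal G$ as small as we like in size and in support, any one nonzero input does.
\end{remark}

\section{Application}

We turn to a homogeneous body for which the condition is explicit. Let $\Omega=(0,1)^d$, and let the heat flux be $-\nabla(y+a*y)$. The face $x_i=1$ obeys Newton's law of cooling with coefficient $\kappa_i\ge0$, where the $\kappa_i$ are not all zero. The other faces are insulated. Thus
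\begin{equation}\label{cube}
\begin{aligned}
y_t-\Delta(y+a*y)&=Gu&&\text{in }\Omega,\\
\partial_{x_i}(y+a*y)+\kappa_iy&=0&&\text{on }\{x_i=1\},\\
\partial_{x_i}(y+a*y)&=0&&\text{on }\{x_i=0\}.
\end{aligned}
\end{equation}
The weak form of (\ref{cube}) is (\ref{eq}) with $X=L^2(\Omega)$, $H=H^1(\Omega)$, $B(t)=a(t)B_1$ and
\[
(B_1y,v)=\int_\Omega\nabla y\cdot\nabla v,\qquad(Ay,v)=(B_1y,v)+\sum_i\kappa_i\int_{\{x_i=1\}}yv .
\]

Let $\beta(E)=\sqrt E\tan\sqrt E$, a meromorphic function on $\C$. For $\kappa>0$, consider $-d^2/dx^2$ on $(0,1)$ with the conditions $v'(0)=0$ and $v'(1)+\kappa v(1)=0$. Its eigenvalues are the solutions of $\beta(E)=\kappa$, and its eigenfunctions are $\cos(x\sqrt E)$.

\begin{lemma}\label{Lcrit}
The set $\mathcal C$ of finite critical values of $\beta$ is closed and discrete in $\C$. It contains no real number, and it meets each ray from the origin at most once. The map $\beta:\beta^{-1}(\C\setminus\mathcal C)\to\C\setminus\mathcal C$ is a connected covering.
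\end{lemma}
\pf With $E=k^2$ we have $\beta'(E)=(\sin k\cos k+k)/(2k\cos^2k)$, and $\beta'(0)=1$. At a critical point, therefore, $k\ne0$ and $k=-\sin k\cos k$. This gives
\[
\beta=-\sin^2k=\tfrac12(\cos2k-1),\qquad E=-\beta(1+\beta).
\]
By the second identity, a bounded set contains only finitely many critical values.

Write $2k=x+iy$. The equation $\sin2k=-2k$ has no nonzero real solution, so we may take $y>0$. Its imaginary part is $\cos x\sinh y=-y$. Since $\cos 2k=\cos x\cosh y-i\sin x\sinh y$, we obtain
\[
2\beta=-(1+y\coth y)\pm i\sqrt{\sinh^2y-y^2}.
\]
This number is not real. Moreover,
\[
\frac{|\Im\beta|}{|\Re\beta|}=\frac{\sqrt{(\sinh^2y-y^2)/y^4}}{y^{-2}+y^{-1}\coth y}.
\]
The expression under the root is a power series with nonnegative coefficients, and the denominator is strictly decreasing. So the quotient is strictly increasing in $y$. A ray thus determines $y$, hence $\Re\beta$, hence $\beta$.

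For $k=s+it$ we have $|\tan k|^2=(\sin^2s+\sinh^2t)/(\cos^2s+\sinh^2t)$. Hence $|\beta(k^2)|\to\infty$ uniformly on the boundaries of the squares $|s|,|t|\le(n+\frac14)\pi$ as $n\to\infty$. Every component of the preimage of a disc is therefore bounded. If the disc misses $\mathcal C$, each component is mapped onto it properly and without ramification, hence biholomorphically. This proves the covering property. The total space is the complement of a countable subset of $\C$, so it is connected. \epf

\begin{theorem}\label{Tcube}
Let $d\ge1$ and $T>0$. Let $a$ be a branching kernel with $N=1$, for instance $a(t)=(1+t)^{-p}$ with $p>0$. Then (\ref{cube}) is universally controllable in time $T$ if and only if $\kappa_1,\dots,\kappa_d$ are positive and pairwise distinct.
\end{theorem}
\pf If $\kappa_i=0$, the reflection $x_i\mapsto1-x_i$ commutes with $S(t)$. If $\kappa_i=\kappa_j$ for some $i\ne j$, so does the exchange of $x_i$ and $x_j$. In either case an even $g$ and an odd $\phi$ violate (\ref{univ}).

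Conversely, let the $\kappa_i$ be positive and distinct, and suppose that $(S(t)g,\phi)=0$ on $(0,T)$. The operator $A+\mu B_1$ is $1+\mu$ times the Robin Laplacian with coefficients $h\kappa_i$, where $h=(1+\mu)^{-1}$. Its ground state is a multiple of $\prod_i\cos(x_i\sqrt{z_i(h)})$, where $z_i(h)$ is the least solution of $\beta(z)=h\kappa_i$. By Lemma \ref{Lground}, there is $\psi\in\{g,\phi\}$ such that the entire function
\[
\Psi(z_1,\dots,z_d)=\int_\Omega\psi(x)\prod_i\cos(x_i\sqrt{z_i})\,dx
\]
satisfies $\Psi(z_1(h),\dots,z_d(h))=0$ for $h$ near $1$.

By Lemma \ref{Lcrit}, the closed discrete sets $\mathcal C_i=\kappa_i^{-1}\mathcal C$ are pairwise disjoint and do not contain $1$. The germ $z_i$ continues along every path in $\C\setminus\mathcal C_i$. Since the covering is connected, suitable loops at $h=1$ carry $z_i(1)$ to any point of $\beta^{-1}(\kappa_i)$.

The fundamental group of $\C\setminus\mathcal C_i$ is generated by loops that run along an arc, circle one point of $\mathcal C_i$, and return along the same arc. We can choose the arc, and the closed disc bounded by the circle, to miss $\mathcal C_l$ for every $l\neq i$. Such a loop is contractible in $\C\setminus\mathcal C_l$, so it leaves every branch of $z_l$ unchanged.

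The $d$ coordinates can thus be moved independently. Continuing the identity for $\Psi$, we find that $\Psi=0$ on $\prod_i\beta^{-1}(\kappa_i)$. So $\psi$ is orthogonal to an eigenbasis of $A$, and $\psi=0$. \epf

For a rod the kernel need not be branching. A single exponential is enough.

\begin{theorem}\label{Trod}
Let $d=1$ and $\kappa=\kappa_1>0$. Let $a\ne0$ be completely monotone and locally integrable. Then (\ref{cube}) is universally controllable in every time $T>0$.
\end{theorem}
\pf Here $B_1$ is the Neumann Laplacian and $A=B_1+\kappa\,\delta\otimes\delta$, where $\delta\in H'$ is evaluation at $x=1$. The function $1+\hat a$ has no zero in $\C\setminus(-\infty,0]$. Put $w=(1+\hat a(\lambda))^{-1}$ and $z=\lambda w$. Then
\[
\lambda+A+\hat aB_1=w^{-1}\big(z+B_1+\kappa w\,\delta\otimes\delta\big).
\]
For $f_1,f_2\in H'$, let $[f_1,f_2](z)=((z+B_1)^{-1}f_1,f_2)$. This function is meromorphic on $\C$.

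Suppose that $(S(t)g,\phi)=0$ on $(0,T)$. Lemma \ref{Llap} and the formula for the inverse of a rank one perturbation give, for large real $\lambda$,
\begin{equation}\label{rank}
[g,\phi](z)+\kappa w\,\Theta(z)=0,\qquad\Theta=[g,\phi]\,[\delta,\delta]-[g,\delta]\,[\delta,\phi].
\end{equation}

Assume that $\Theta\not\equiv0$. Then $[g,\phi]\not\equiv0$, and (\ref{rank}) gives
\[
\lambda=\frac zw=-\frac{\kappa z\,\Theta(z)}{[g,\phi](z)}.
\]
This identity extends to all $\lambda\in\C\setminus(-\infty,0]$, so $z(\lambda)$ is injective there. Since $z(\bar\lambda)=\overline{z(\lambda)}$, the function $z$ takes no real value in the upper half-plane. As $z(it)\sim it$ for $t\to\infty$, we have $\Im z>0$ there.

Thus $1/z$ is holomorphic off $(-\infty,0]$, is positive on $(0,\infty)$, and has negative imaginary part in the upper half-plane. Every such function has the Stieltjes form $c+\int_{[0,\infty)}(\lambda+\rho)^{-1}d\sigma(\rho)$ with $c\ge0$ and $\sigma\ge0$ \cite[Ch.~7]{SSV}. So $\lambda/z$ is nondecreasing on $(0,\infty)$. But $\lambda/z=1+\hat a(\lambda)$ is strictly decreasing, a contradiction.

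Hence $\Theta\equiv0$. Then (\ref{rank}) gives $[g,\phi]\equiv0$, and so $[g,\delta]\,[\delta,\phi]\equiv0$. One factor vanishes identically. The Neumann eigenvalues are simple, and no Neumann eigenfunction vanishes at $x=1$. Taking residues, we obtain $g=0$ or $\phi=0$. \epf

\section{Counterexamples}

Finally, we show that the irrationality in (K2) cannot be dropped from Theorem \ref{Treach}.

\begin{theorem}\label{Tcounter}
Let $a(t)=t^{\gamma-1}e^{-\rho_0t}/\Gamma(\gamma)$, with $\rho_0\ge0$ and $\gamma\in(0,1]$ rational. There are a finite-dimensional space $X$, a symmetric positive definite $A$, and operators $B_1$ and $G$ with the following properties. The system $y'+Ay=Gu$ is controllable, but (\ref{eq}) with $B(t)=a(t)B_1$ is not approximately controllable in any time. For $\gamma=1$ one can take $\dim X=3$ and a scalar control.
\end{theorem}
\pf Write $\gamma=p/q$ in lowest terms, and put $M=p+q-1$. Let $\partial=d/dt+\rho_0$ and $f_s(t)=e^{-\rho_0t}t^s/\Gamma(s+1)$. Then $a*f_s=f_{s+\gamma}$, $\partial f_0=0$, and $\partial f_s=f_{s-1}$ for $s\ge1$. For $0\le k<q$ and $k\le m\le M$, set $x_{k,m}=f_{k\gamma+m}$ and $z_k=0$. These functions satisfy
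\begin{align*}
\partial x_{0,0}&=0, & \partial x_{k,k}&=a*x_{k-1,k-1}&&(k\ge1),\\
&& \partial x_{k,m}&=x_{k,m-1}&&(m>k),\\
\partial z_0&=x_{0,M}-a*x_{q-1,q-1}, & \partial z_k&=x_{k,M}-a*x_{k-1,M}&&(k\ge1).
\end{align*}
So $v=(x,z)$ solves a real system $v'+\tilde Av+a*Cv=0$. It satisfies $v(0)\ne0$ and $Pv\equiv0$, where $P(x,z)=z$.

Without the convolution terms, the system consists of the $q$ chains $x_{k,k}\to\dots\to x_{k,M}\to z_k$, each observed at its end. The pair $(\tilde A,P)$ is therefore observable. By the pole placement theorem \cite{Wo}, there is a real matrix $K$ such that $A=\tilde A+KP$ has distinct positive eigenvalues. Since $Pv\equiv0$, we also have $v'+Av+a*Cv=0$.

Choose an inner product in which an eigenbasis of $A$ is orthonormal, and put $B_1=C^*$ and $G=P^*$. Then $A$ is symmetric and positive definite. The pair $(A,P)$ is still observable, so $y'+Ay=Gu$ is controllable. Comparing Laplace transforms gives $S(t)^*v(0)=v(t)$. Hence $G^*S(t)^*v(0)\equiv0$, and $v(0)\perp\mathcal R_T$ for every $T$. For $\gamma=1$ the only variables are $x_{0,0}$, $x_{0,1}$ and $z_0$. \epf

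\begin{remark}\rm
For $\gamma=1$ the kernel is smooth, and assumptions (A1)--(A4) of \cite{KPJ} hold. So Theorem 2.1 of that paper is not correct as stated. The control in its fixed point map depends on the whole trajectory, so the Volterra estimate used there does not apply to it. In addition, the fixed points are not shown to remain bounded as the regularization parameter tends to zero. Theorems \ref{Treach} and \ref{Tgen} establish the asserted conclusion for branching kernels and for generic smooth kernels (\ref{B0}). In the second case the only assumption needed on the control is $G\ne0$.
\end{remark}

\end{document}
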